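# A SHARP LINEARIZATION PRINCIPLE FOR NONLINEAR INVERSE PROBLEMS OVER CONVEX SETS IN GAUSSIAN WHITE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for nonlinear ill-posed problems with random noise are commonly judged against the minimax risk of the linearized problem. We determine how accurate this benchmark is. The data contain Gaussian white noise and a bounded deterministic error, both of known level, and the solution lies in a known compact convex subset of a Banach space. We assume that the Taylor remainder on a ball of radius $r$, inserted into the modulus of continuity of the linearized problem, is $o(r)$. For the root mean square error in a Hilbert norm, the two minimax risks on this ball then differ by $o(r)$, uniformly in both noise levels, although the experiments need not be equivalent in Le Cam's sense. For other norms they agree up to $o(r)$ and a geometric factor between 1 and 2. This factor is optimal for the $L^p$ risks and equals 2 for the supremum norm. A global version holds for injective operators that satisfy the assumption uniformly. As an application we find the exact asymptotic minimax risk for recovering a periodic Schrödinger potential from a nonvanishing solution in white noise, over Sobolev balls of any positive order in dimension at most three.

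**Key words.** nonlinear statistical inverse problems, minimax risk, lower bounds, modulus of continuity, Pinsker's constant

**AMS subject classifications.** 65J22, 62C20, 62G20, 65J20

## 1. Introduction.

We consider a nonlinear ill-posed equation

$$F(a)=u, \tag{1.1}$$

where $F:\Theta\to\mathcal Y$ is continuous, $\mathcal Y$ is a separable Hilbert space, and $\Theta$ is a compact convex subset, with more than one point, of a real Banach space $\mathcal X$. The data are

$$u^{\rm obs}=F(a)+\delta\eta+\sigma\xi . \tag{1.2}$$

Here $\xi$ is Gaussian white noise on $\mathcal Y$, the vector $\eta$ with $\|\eta\|\le1$ is unknown and nonrandom, and $\sigma>0$, $\delta\ge0$ are known. We fix $q\in[1,\infty)$ and denote the minimax risk on $S\subset\Theta$ by

$$R(F,S;\sigma,\delta):=\inf_{\hat a}\ \sup_{a\in S,\ \|\eta\|\le1}\big(\mathbf E\|\hat a-a\|^q\big)^{1/q}.$$

Bauer, Hohage, and Munk [1] analyzed the iteratively regularized Gauss–Newton method for data of the form (1.2). They assumed a Lipschitz continuous derivative and a Hölder source condition with exponent $\mu>1/2$. Having no lower bounds for (1.1) at hand, they measured optimality against the problem in which $F$ is replaced by its derivative at the solution. This leaves open whether the two problems are in fact equally difficult, and whether the answer depends on the smoothness class or on the norm.

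Two obstacles stand in the way of a direct comparison. First, the Taylor remainder can be much larger than $\sigma$. For singular values of order $j^{-\beta}$ the rate in [1] is $r=\sigma^{\mu/(\mu+c)}$ with $c=\frac12+\frac1{4\beta}$, and $r^2\gg\sigma$ whenever $\mu<c$. The remainder can therefore carry information that the linearized data lack, or conceal information that they contain. Second, minimax estimators over general convex sets are nonlinear, and no operator norm bound controls their response to the remainder.

Our main result needs neither a spectral decomposition nor an explicit estimator. For $a\in\Theta$ and a bounded linear operator $T:\mathcal X\to\mathcal Y$, usually $T=F'[a]$, put $\Theta_a(r):=\{b\in\Theta:\|b-a\|\le r\}$ and

$$\omega_T(t):=\sup\{\|b-b'\|: b,b'\in\Theta,\ \|T(b-b')\|\le t\}, \tag{1.3a}$$

$$\kappa_a(r):=\frac1r\,\omega_T\Big(\sup_{b\in\Theta_a(r)}\|F(b)-F(a)-T(b-a)\|\Big). \tag{1.3b}$$

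Thus $\kappa_a(r)$ is the relative error that the remainder would cause as a deterministic data error. If $\mathcal X$ is a Hilbert space and $q=2$, we prove

$$\big|R(F,\Theta_a(r);\sigma,\delta)-R(T,\Theta_a(r);\sigma,\delta)\big|\le18\sqrt{\kappa_a(r)}\;r\qquad\text{for all }r,\sigma,\delta . \tag{1.4}$$

If $\kappa_a(r)\to0$, the two problems therefore have the same minimax risk, including the constant, on balls whose radius is any fixed multiple of that risk. For source sets this condition follows from a Lipschitz derivative and $\mu>1/2$.

For other norms the constants can differ. Let $\Lambda=\Lambda_q(\mathcal X)$ be the smallest number such that

$$\big(\mathbf E\|Z-\mathbf EZ\|^q\big)^{1/q}\le\Lambda\big(\mathbf E\|Z-c\|^q\big)^{1/q} \tag{1.5}$$

for all $c\in\mathcal X$ and all random elements $Z$ of $\mathcal X$ with finitely many values. Always $1\le\Lambda\le2$, and $\Lambda=1$ in the situation of (1.4). We show that each local risk is at most $\Lambda$ times the other, up to a term that is $o(r)$ if $\kappa_a(r)\to0$. The factor is attained in both directions for $L^p$ with $q=p$, and for $L^\infty$. In the supremum norm, a quadratically small nonlinearity can thus halve or double the risk.

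Convergence rates for nonlinear problems with random noise have been obtained for Tikhonov regularization [2, 11, 20, 21], for Newton-type methods [1, 12], and for methods using the structure of a differential equation [13, 26]. Lower bounds on rates are known for particular operators and classes [19, 20, 23, 24], and Nickl [19] proved efficiency for smooth functionals in the Schrödinger problem. Exact constants for norm losses go back to Pinsker [22]; see [3, 6] for linear inverse problems and heteroscedastic regression. The statistical role of the modulus (1.3a) was developed by Donoho [4]. We are not aware of an earlier comparison of the nonlinear and linearized risks for general convex sets, or of an exact global minimax constant for the Schrödinger problem.

Our proof shows that revealing a noisy copy of the remainder hardly moves the posterior mean. It uses the identity of Guo, Shamai, and Verdú [10] and an average over the noise level. The averaging idea is borrowed from work on decompositions of measures by Eldan [8] and El Alaoui and Montanari [7]. The resulting estimators come from the minimax theorem. We make no claim about their computational cost, and we do not treat adaptation to unknown $\Theta$.

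Section 2 contains the basic error decomposition. In section 3 we prove the local comparison and state its optimality, which is shown in the appendix. Section 4 passes to the whole set $\Theta$. In section 5 we compute the exact constant for the coefficient identification problem used in the experiments of [1].

## 2. Error decomposition.

Estimators may be randomized and take values in a separable subspace of $\mathcal X$. The risk is nondecreasing in $S$, $\sigma$, and $\delta$, and it does not change if a constant is added to $F$. We omit $\sigma,\delta$ when they are clear from the context.

**Scaling.** By convexity, for $\lambda\ge1$,

$$\omega_T(\lambda t)\le\lambda\,\omega_T(t), \tag{2.1a}$$

$$R(T,\Theta_a(\lambda r);\lambda\sigma,\lambda\delta)\le\lambda\,R(T,\Theta_a(r);\sigma,\delta). \tag{2.1b}$$

For (2.1b), note that $b\mapsto a+(b-a)/\lambda$ maps $\Theta_a(\lambda r)$ into $\Theta_a(r)$. The corresponding transformation of the data divides both noise levels by $\lambda$.

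**Splitting the data.** If $\sum_{k=1}^n s_k^{-2}\le\sigma^{-2}$, the matrix $\operatorname{diag}(s_k^2)-\sigma^2\mathbf 1\mathbf 1^\top$ is positive semidefinite. Add Gaussian noise with this covariance to $n$ copies of each coordinate of $u^{\rm obs}$. This produces independent observations with the same mean and noise levels $s_1,\dots,s_n$ (cf. [16]).

**Two known results.** The first is the minimax theorem [14, 25]. For a dominated experiment, a compact metric action space, and a bounded loss that is continuous in the action, the minimax risk over randomized rules is the supremum of the Bayes risks over finitely supported priors. Our experiments are dominated by the Cameron–Martin theorem.

The second is the identity of [10]. If $g$ is a square integrable random vector in $\mathbb R^n$, $\xi$ is an independent standard normal vector, and $u=g+t^{-1/2}\xi$, then the mutual information satisfies

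$$\frac{d}{dt}I(g;u)=\tfrac12\,\mathbf E\|g-\mathbf E[g\mid u]\|^2. \tag{2.2}$$

LEMMA 2.1. *Let $g,e$ be random elements of $\mathcal Y$ with finitely many values and $\|e\|\le d$. Let $\xi,\xi'$ be white noises, independent of each other and of $(g,e)$. For $\theta\in(0,1]$ put*

$$u_s:=g+s\xi,\qquad z:=e+\sqrt\theta\,\sigma\xi'.$$

*Then there is an $s$ with $\sigma^2\le s^2\le(1+\theta)\sigma^2$ such that*

$$\mathbf E\big\|\mathbf E[g\mid u_s,z]-\mathbf E[g\mid u_s]\big\|^2\le 2d^2/\theta^2. \tag{2.3}$$

*Proof.* By sufficiency we may replace $\mathcal Y$ by the span of the values of $g$ and $e$. Set $t=s^{-2}$ and

$$J(t):=I(g;u_s)-I(g;u_s\mid z).$$

Given $g$, the vectors $u_s$ and $z$ are independent, so the chain rule gives $J(t)=I(z;u_s)$. They are also independent given $e$. Hence

$$0\le J(t)\le I(z;e)\le\frac{d^2}{2\theta\sigma^2}.$$

The last step bounds $I(z;e)$ by the mean Kullback–Leibler divergence of the conditional law of $z$ from the law of $\sqrt\theta\sigma\xi'$.

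Apply (2.2) once unconditionally and once given $z$. By Pythagoras' theorem, $2J'(t)$ equals the left-hand side of (2.3). The admissible values of $t$ fill an interval of length $\theta/((1+\theta)\sigma^2)$. At some point of this interval, therefore, $2J'(t)\le(1+\theta)d^2/\theta^2$. □

PROPOSITION 2.2. *Let $S=\Theta_a(r)$, and let $G_1,G_2:S\to\mathcal Y$ satisfy $\|G_1(b)-Tb\|\le d$ and $\|G_2(b)-G_1(b)\|\le d$ on $S$. Put $\nu:=\min(1,2/q)$. Then for all $\theta\in(0,1]$*

$$R(G_1,S;\sigma,\delta)\le\Lambda\,R(G_2,S;(1+\theta)\sigma,\delta)+2r^{1-\nu}\,\omega_T(4d/\theta+2\delta)^{\nu}. \tag{2.4}$$

*Proof.* Let $(b,\eta)$ be drawn from a finitely supported prior. Apply Lemma 2.1 with $g=G_1(b)+\delta\eta$ and $e=G_2(b)-G_1(b)$, and define

$$\hat b:=\mathbf E[b\mid u_s],\qquad \tilde b:=\mathbf E[b\mid u_s,z].$$

Both lie in $S$ by convexity. As $s\ge\sigma$, we can realize $\hat b$ as a randomized estimator in the experiment with operator $G_1$. We decompose its error as

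$$b-\hat b=(b-\tilde b)+(\tilde b-\hat b). \tag{2.5}$$

For the first term, observe that $u_s+z$ equals $G_2(b)+\delta\eta$ plus independent white noise of variance $s^2+\theta\sigma^2\le(1+\theta)^2\sigma^2$. Any estimator $c$ for $G_2$ at level $(1+\theta)\sigma$ can thus be computed from $(u_s,z)$ and independent randomization. Conditionally on $(u_s,z,c)$, the mean of $b$ is $\tilde b$. Hence (1.5) gives $\mathbf E\|b-\tilde b\|^q\le\Lambda^q\,\mathbf E\|b-c\|^q$. Taking the infimum over $c$, we obtain

$$\big(\mathbf E\|b-\tilde b\|^q\big)^{1/q}\le\Lambda R(G_2,S;(1+\theta)\sigma,\delta).$$

For the second term, let $U:=\|T(\tilde b-\hat b)\|$ and $t:=4d/\theta+2\delta$. Since $\|g-Tb\|\le d+\delta$, (2.3) yields

$$(\mathbf EU^2)^{1/2}\le\sqrt2\,d/\theta+2(d+\delta)\le t.$$

By (2.1a), $\|\tilde b-\hat b\|\le\omega_T(U)\le\omega_T(t)\max(1,U/t)$. So $\mathbf E\|\tilde b-\hat b\|^2\le2\omega_T(t)^2$, which is also true if $t=0$. Together with $\|\tilde b-\hat b\|\le2r$, this bounds $(\mathbf E\|\tilde b-\hat b\|^q)^{1/q}$ by the last term in (2.4).

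We have found, for every finitely supported prior, an $S$-valued estimator whose average error in $q$th mean is at most the right-hand side of (2.4). The minimax theorem with action space $S$ completes the proof. □

## 3. Comparison of the local minimax risks.

Let $\gamma:=\nu/(1+\nu)=\min\big(\frac12,\frac2{q+2}\big)$. The following theorem contains (1.4).

THEOREM 3.1 (linearization principle). *Let $a\in\Theta$ and $r>0$, and let $T$ be bounded and linear. For any $\sigma>0$ and $\delta\ge0$, the risks $R_F:=R(F,\Theta_a(r);\sigma,\delta)$ and $R_T:=R(T,\Theta_a(r);\sigma,\delta)$ satisfy*

$$R_F\le\Lambda R_T+18\,\kappa_a(r)^\gamma r,\qquad R_T\le\Lambda R_F+18\,\kappa_a(r)^\gamma r. \tag{3.1}$$

*Proof.* After adding a constant to $F$ we have $\|F(b)-Tb\|\le d$ on $\Theta_a(r)$, where $d$ is the supremum in (1.3b). Both risks are at most $r$. It therefore suffices to prove (3.1) with $\kappa_a(r)$ replaced by any $\kappa\in(0,1]$ such that $\omega_T(d)\le\kappa r$.

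Put $\theta=\kappa^\gamma$ and $\lambda=1+\theta$. We display the noise levels as arguments of $R_F$ and $R_T$. By (2.1b), for all noise levels,

$$R_T(\lambda\sigma,\lambda\delta)\le R_T(\sigma,\delta)+\theta r. \tag{3.2}$$

Suppose first that $\delta\ge2d/\theta$. Then $\delta+d\le\lambda\delta$ and $\delta/\lambda+d\le\delta$, so the remainder can be absorbed into the deterministic error:

$$R_F(\sigma,\delta)\le R_T(\lambda\sigma,\lambda\delta),\qquad R_T(\sigma/\lambda,\delta/\lambda)\le R_F(\sigma,\delta).$$

With (3.2) this gives (3.1).

Now let $\delta<2d/\theta$. Then $\omega_T(4d/\theta+2\delta)\le8\kappa r/\theta$, and the last term in (2.4) is at most $16(\kappa/\theta)^\nu r=16\theta r$. Proposition 2.2 with $(G_1,G_2)=(F,T)$ and with $(G_1,G_2)=(T,F)$ gives

$$R_F(\sigma,\delta)\le\Lambda R_T(\lambda\sigma,\delta)+16\theta r,\qquad R_T(\sigma/\lambda,\delta)\le\Lambda R_F(\sigma,\delta)+16\theta r.$$

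Again (3.1) follows from (3.2), since $\Lambda\le2$. □

*Remark* 3.2. Let $T=F'[a]$, and let $F'$ have Lipschitz constant $L$. Then $\kappa_a(r)\le\omega_T(Lr^2/2)/r$, which tends to 0 if $\omega_T(t)=o(\sqrt t)$. If $\mathcal X$ is a Hilbert space and $\Theta\subset\{a_0+(T^*T)^\mu w:\|w\|\le\rho\}$, interpolation gives

$$\omega_T(t)\le(2\rho)^{1/(2\mu+1)}t^{2\mu/(2\mu+1)}.$$

So $\kappa_a(r)\to0$ for $\mu>1/2$, and $\kappa_a(r)\le\sqrt{L\rho}$ for $\mu=1/2$.

The threshold $\sqrt t$ is needed if only $L$ is known. Let $\Theta$ be symmetric about $a$, and let $\omega_T(t)>2\sqrt{t/L}$ for some $t>0$. Then there is a nonzero $h\in\Theta-a$ with $\|Th\|\le L\|h\|^2/2$. If $v$ is a norming functional of $h$, the operator $F(a+x):=Tx-v(x)^2\,Th/\|h\|^2$ has an $L$-Lipschitz derivative and $F'[a]=T$. But $F(a+h)=F(a)$, so consistent estimation is impossible even if $T$ is injective.

We turn to the factor $\Lambda$. By Fubini's theorem, $\Lambda_p(L^p)=\Lambda_p(\mathbb R)$ for $p<\infty$. This constant was computed by Franchetti [9]. It exceeds 1 for $p\ne2$, since the mean of an asymmetric two-valued variable $Z$ then does not minimize $c\mapsto\mathbf E|Z-c|^p$.

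THEOREM 3.3 (optimality of the factor). *Let $\mathcal X=L^p(0,1)$, with $q=p$ if $1\le p<\infty$ and with arbitrary $q$ if $p=\infty$. In the latter case $\Lambda=2$. There exist a compact convex set $\Theta=-\Theta$, a bounded linear $T$, and a continuous $F$ with*

$$\|F(b)-Tb\|\le2\|b\|^2\ \text{ on }\Theta,\qquad\omega_T(t)=o(\sqrt t),$$

*and sequences $\sigma_n,r_n\to0$ such that*

$$\frac{R(F,\Theta_0(r_n);\sigma_n,0)}{r_n}\to\frac1\Lambda,\qquad\frac{R(T,\Theta_0(r_n);\sigma_n,0)}{r_n}\to1.$$

*There is a second such example in which the two limits are interchanged. In both examples, also for $p=2$, the Le Cam distance between the two local experiments does not tend to* 0.

## 4. Global results by a balancing principle.

Throughout this section $F$ is Fréchet differentiable, and $\kappa_a$ is formed with $T=F'[a]$. We put $D:=\operatorname{diam}\Theta$ and $c_0:=1/1080$, and we define $\kappa_0$ by $18\kappa_0^\gamma=c_0$. Theorem 3.1 and (2.1b) give, for $r\ge r_*$ with $\kappa_a(r)\le\kappa_0$,

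$$R(F,\Theta_a(r);\sigma r/r_*,\delta)\le\frac{2r}{r_*}R(F'[a],\Theta_a(r_*);\sigma,\delta)+c_0r. \tag{4.1}$$

To reach a small ball around the unknown solution, we combine successive localization (cf. [18]), the majority device of [17], and a stopping rule of Lepskiĭ type [15].

LEMMA 4.1. *There is a $\Theta$-valued estimator $\hat a$, depending only on $F,\Theta,\sigma,\delta$, with the following property. If $a\in\Theta$ and $r_*>0$ satisfy*

$$R(F,\Theta_a(r);\sigma r/r_*,\delta)\le6c_0r\qquad\text{for all }r\ge r_*, \tag{4.2}$$

*then for data* (1.2) *we have $\mathbb P\{\|\hat a-a\|>32\tau r_*\}\le e^{-\tau^2}$ for all $\tau\ge1$.*

*Proof.* Let $Q$ be a countable dense subset of $\Theta$. For $b\in Q$, let $\pi(b,r,s)$ be the minimax probability of an error larger than $r/3$ on $\Theta_b(2r)$ at noise levels $(s,\delta)$.

There is a $Q$-valued rule $\psi_{b,r,s}$ whose error on $\Theta_b(2r)$ exceeds $r$ with probability at most $2\pi(b,r,s)$. If $\pi>0$, take a nearly optimal estimator and move it to a point of $Q$ that is nearest up to $r/3$. If $\pi=0$, then $\Theta_b(2r)$ has diameter at most $2r/3$, because any two data distributions are equivalent. In that case the constant rule $b$ suffices.

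Let $r_k:=2^{-k}D$ and fix $\hat a_0\in Q$. For each $n\ge1$, split the data into independent observations $u_{n,1},\dots,u_{n,n}$ with variances $s_{n,k}^2=2^{n-k+1}\sigma^2$. Define

$$b_{n,0}:=\hat a_0,\qquad b_{n,k}:=\psi_{b_{n,k-1},\,r_k,\,s_{n,k}}(u_{n,k}),\qquad\hat a_n:=b_{n,n},$$

$$\hat n:=\sup\{n:\|\hat a_k-\hat a_{k-1}\|\le3r_k\text{ for }1\le k\le n\}.$$

Set $\hat a:=\hat a_{\hat n}$, taking the limit if $\hat n=\infty$.

Assume (4.2), and let $\|b-a\|\le2r$ and $r\ge r_*$. Then $\Theta_b(2r)\subset\Theta_a(4r)$. At noise level $4r\sigma/r_*$ the minimax risk on this set is at most $r/45$. By Markov's inequality, some estimator has error at most $r/9$ with probability at least $3/4$.

From data of level $s$ we can produce $N=\lfloor16r^2\sigma^2/(r_*s)^2\rfloor$ independent copies of this estimator. Select, if possible, one that lies within $2r/9$ of more than half of the copies. Its error is at most $r/3$ whenever more than half of the errors are at most $r/9$. Hoeffding's inequality gives

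$$\pi(b,r,s)\le e^{-N/8}.$$

The assertion is trivial if $D<4\tau r_*$. Otherwise let $\ell$ be the largest integer with $r_\ell\ge4\tau r_*$. For $1\le k\le n\le\ell$ and $j=\ell-k$, the choice $r=r_k$, $s=s_{n,k}$ gives $N\ge64\cdot2^j\tau^2$. Given $\|b_{n,k-1}-a\|\le r_{k-1}$, the probability of $\|b_{n,k}-a\|>r_k$ is therefore at most $2\exp(-8\cdot2^j\tau^2)$.

Each $j$ belongs to at most $j+1$ pairs $(n,k)$. Outside an event of probability

$$2\sum_{j\ge0}(j+1)\exp(-8\cdot2^j\tau^2)\le e^{-\tau^2}$$

we thus have $\|\hat a_n-a\|\le r_n$ for all $n\le\ell$. Then $\hat n\ge\ell$, and $\|\hat a-a\|\le r_\ell+3\sum_{k>\ell}r_k=4r_\ell\le32\tau r_*$. □

Our first consequence is an error bound of the type sought in [1], for every convex class and norm, together with a lower bound.

THEOREM 4.2 (small nonlinearity). *There is a constant $C$, depending only on $q$, such that the following holds for all $\sigma>0$ and $\delta\ge0$.*

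(a) *At every $a\in\Theta$ with $\sup_{r>0}\kappa_a(r)\le\kappa_0$, the estimator of Lemma* 4.1 *satisfies*

$$\sup_{\|\eta\|\le1}\big(\mathbf E\|\hat a-a\|^q\big)^{1/q}\le C\,R(F'[a],\Theta).$$

(b) *If $\Theta$ is symmetric about $a$ and $\kappa_a(r)\le\kappa_0$ for $r=R(F,\Theta)/c_0$, then $R(F'[a],\Theta)\le C\,R(F,\Theta)$.*

*Proof.* (a) By (4.1), condition (4.2) holds with $r_*=R(F'[a],\Theta)/c_0$. Integrate the tail bound.

(b) Let $T=F'[a]$. Theorem 3.1 gives $R(T,\Theta_a(r))\le3c_0r$. For each $b\in\Theta$, the map $b'\mapsto a+(b'-b)/2$ sends $\Theta_b(r)$ into $\Theta_a(r)$, so $R(T,\Theta_b(r))\le6c_0r$. By (2.1b), the operator $T$ satisfies (4.2) at every point of $\Theta$ with $r_*=r$. Apply Lemma 4.1 to $T$. □

For the exact global risk, the linearizations at all points have to be taken into account. Define

$$\mathcal L(r):=\sup_{a\in\Theta}R(F'[a],\Theta_a(r);\sigma,\delta),\qquad\varrho:=\inf\{r>0:\mathcal L(r)\le c_0r\}.$$

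Both quantities involve linear problems only.

THEOREM 4.3 (global minimax risk). *Assume that $F$ is injective on $\Theta$ and that $\kappa(r):=\sup_{a\in\Theta}\kappa_a(r)\to0$ as $r\to0$. Then $\varrho\to0$ as $\sigma,\delta\to0$, and there are radii $r=r(\sigma,\delta)$ with*

$$r/\varrho\to\infty,\qquad\kappa(r)^\gamma\,r/\varrho\to0. \tag{4.3}$$

*For any such radii,*

$$\frac1\Lambda\le\liminf_{\sigma,\delta\to0}\frac{R(F,\Theta)}{\mathcal L(r)}\le\limsup_{\sigma,\delta\to0}\frac{R(F,\Theta)}{\mathcal L(r)}\le\Lambda. \tag{4.4}$$

*In particular, the ratio tends to* 1 *if $\mathcal X$ is a Hilbert space and $q=2$.*

*Proof.* The inverse of $F$ is uniformly continuous on $F(\Theta)$. Least squares over a sufficiently fine finite net therefore shows that

$$R(F,\Theta;\sigma,\delta)\to0,\qquad\sigma,\delta\to0. \tag{4.5}$$

By Theorem 3.1, for all $r>0$,

$$\mathcal L(r)\le\Lambda R(F,\Theta)+18\kappa(r)^\gamma r. \tag{4.6}$$

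Using this for fixed small $r$ gives $\varrho\to0$. Then (4.3) holds if $r/\varrho$ tends to infinity slowly enough.

Fix two different points $a,b\in\Theta$. If $r\le\|b-a\|$ and $\|F'[a]\|r\le\sigma$, the two-point bound on the segment from $a$ to $b$ gives $\mathcal L(r)\ge r/4$. Hence $\sigma/\varrho$ stays bounded. The function $\mathcal L$ is nondecreasing, and $\mathcal L(r)/r$ is nonincreasing by (2.1b). So $\mathcal L$ is continuous, and $\mathcal L(r)\ge\mathcal L(\varrho)=c_0\varrho$ for $r\ge\varrho$. Now (4.3) and (4.6) give the lower bound in (4.4).

For the upper bound, fix $\theta\in(0,1]$ and split the data into two parts with levels $\sigma'=\sigma\sqrt{1+1/\theta}$ and $\sigma''=\sigma\sqrt{1+\theta}$. Choose $r_1$ such that $\kappa\le\kappa_0$ on $(0,r_1]$. We claim that, for small $\sigma,\delta$, condition (4.2) holds at level $\sigma'$ for all $a$ with $r_*=A\varrho$, where $A\ge\sqrt{1+1/\theta}$ is a large constant. There are three ranges of radii:

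- Radii up to $r_1$ are covered by (4.1), applied with $\varrho$ in place of $r_*$.
- For radii between $r_1$ and $D/c_0$, the noise level in (4.2) is $O(1/A)$, so (4.5) applies.
- For larger radii the condition holds because every risk is at most $D$.

Let $\tilde a$ be the estimator of Lemma 4.1 for the first part of the data, rounded to a finite $\varrho$-net of $\Theta$. To the second part apply an estimator $\hat a$ that is minimax on $\Theta_{\tilde a}(r)$ up to $o(\varrho)$. We may assume $\|\hat a-\tilde a\|\le2r$, since otherwise replacing $\hat a$ by $\tilde a$ reduces the error on that set.

Given $\tilde a$ with $\|\tilde a-a\|\le r$, the risk of $\hat a$ is at most $\Lambda\sqrt{1+\theta}\,\mathcal L(r)+o(\varrho)$, by Theorem 3.1, (2.1b), and (4.3). On the complementary event, $\|\hat a-a\|\le3\|\tilde a-a\|$. By Lemma 4.1 and $r/\varrho\to\infty$, this event contributes $o(\varrho)$. Finally let $\theta\to0$. □

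*Remark* 4.4. Rates for linear problems now transfer directly. For example, let $\Theta$ be a ball of $B^s_{p,\infty}$ on the $m$-torus with $1\le p\le2$, and let $\mathcal X=L^2$, $q=2$, and $\delta=0$. Assume that $F$ is injective, that $F'$ is Lipschitz, and that $\|F'[a]h\|\asymp\|h\|_{H^{-t}}$ uniformly in $a$, with $t>0$. If $s':=s-m(1/p-1/2)>t$, the moduli are $O(x^{s'/(s'+t)})=o(\sqrt x)$. By Theorems 4.2(b) and 4.3, the minimax rate is that of the linear wavelet model, which is $\sigma^{2s/(2s+2t+m)}$ by [5].

## 5. The exact constant in a parameter identification problem.

**Forward operator.** On the torus $\mathbb T^m=(\mathbb R/\mathbb Z)^m$ with $m\le3$, let $F(a)=u_a$ solve

$$-\Delta u+au=f, \tag{5.1}$$

where $f$ is smooth. We take $\mathcal X=\mathcal Y=L^2$, $q=2$, and $\delta=0$. With $\langle k\rangle=(1+4\pi^2|k|^2)^{1/2}$ and $\|h\|_s^2=\sum_k\langle k\rangle^{2s}|\hat h_k|^2$, let

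$$\Theta:=\{a:\|a-a_0\|_s\le\rho\},\qquad s>0,\quad\rho>0,\quad a_0\in H^s.$$

We assume that for every $a\in\Theta$

$$-\Delta+a:H^2\to L^2\text{ has an inverse }G_a,\text{ and }u_a\text{ has no zeros.} \tag{5.2}$$

This holds, for instance, if $a_0$ and $f$ are smooth and positive and $\rho$ is small.

THEOREM 5.1. *Assume* (5.2), *and put $\alpha:=4+m$, $N:=2s+\alpha$, and $c_m:=|S^{m-1}|/(2\pi)^m$. Then*

$$\lim_{\sigma\to0}\frac{R(F,\Theta;\sigma,0)^2}{\sigma^{4s/N}}=P\,\max_{a\in\Theta}\big(\rho^2-\|a-a_0\|_s^2\big)^{\alpha/N}\Big(\int_{\mathbb T^m}u_a^{-2}\,dx\Big)^{2s/N}, \tag{5.3}$$

*where*

$$P=\frac{N^{\alpha/N}}{\alpha}\Big(\frac{c_m\,s}{\alpha+s}\Big)^{2s/N}.$$

The maximum is never attained at the center $a_0$. There the first factor is stationary, whereas the second is not, because $F'[a_0]$ has dense range. The least favorable coefficients thus spend part of their norm on making the solution small. For $m=1$ the theorem includes the range $s<2$, which appears in the experiments of [1] but not in its theory.

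*Proof.* Write $B(a)=\rho^2-\|a-a_0\|_s^2$, $I(a)=\int u_a^{-2}$, and $\Psi(B,I)=PB^{\alpha/N}I^{2s/N}$. The maximum exists since $\Theta$ is compact in $L^2$, $B$ is upper semicontinuous, and $I$ is continuous. Put

$$W=\sigma^{-2/N},\qquad\varepsilon=W^{-s},\qquad t=W^{-s-2},\qquad e_k(x)=e^{2\pi ik\cdot x}.$$

*Step* 1: *Linearization.* By compactness and $H^2\subset C(\mathbb T^m)$, the operators $G_a$ are uniformly bounded, and $|u_a|$ is uniformly bounded below. Elliptic regularity and the Sobolev multiplication theorem show that $u_a$ and $1/u_a$ are bounded in $H^{s+2}$. By duality, $G_a:H^{-2}\to L^2$ is an isomorphism, and so is multiplication by $u_a$ on $H^{-2}$, with uniform bounds.

For $h=b-a$ and $T_a:=F'[a]$ we have

$$T_ah=-G_a(hu_a),\qquad u_b-u_a=-G_b(hu_a),\qquad u_b-u_a-T_ah=-G_a\big(h(u_b-u_a)\big).$$

Since $L^1\subset H^{-2}$, it follows that

$$\|T_ah\|_0\asymp\|u_b-u_a\|_0\asymp\|h\|_{-2},\qquad\|u_b-u_a-T_ah\|_0\le C\|h\|_0\|h\|_{-2}. \tag{5.4}$$

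Moreover, interpolation gives

$$\|h\|_0\le C\|h\|_{-2}^{s/(s+2)}\qquad\text{on }\Theta-\Theta. \tag{5.5}$$

For fixed $A$, let $S_a:=\{b\in\Theta:\|b-a\|_{-2}\le At\}$. This compact convex set has $L^2$-radius $O(\varepsilon)$. The remainder on it is $O(\varepsilon t)$, and the modulus at this value is $o(\varepsilon)$. Applying (1.4) with $S_a$ in place of $\Theta$ gives

$$|R(F,S_a)-R(T_a,S_a)|=o(\varepsilon), \tag{5.6}$$

uniformly in $a$ and in the noise level at which the two risks are taken.

*Step* 2: *Lower bound.* We adapt Pinsker's Gaussian prior. Fix $a$ with $B=B(a)>0$, and let $I=I(a)$. Take a continuous $g$ with compact support in $(0,\infty)$ such that

$$B_g:=Ic_m\int_0^\infty x^{N-1}g(x)^2\,dx<B.$$

Let $g_W$ be the Fourier multiplier with symbol $g(\langle k\rangle/W)$. Define $H:=\sigma u_a^{-1}(1-\Delta)g_W$ and $h:=H\zeta$, where $\zeta$ is white noise.

Dominated convergence shows that $\|e_k/u_a\|_s^2/\langle k\rangle^{2s}\to I$ as $|k|\to\infty$. Hence $\mathbf E\|h\|_s^2\to B_g$. As $\|H\|_{L^2\to H^s}=O(W^{-m/2})$, the variances of $\|h\|_s^2$ and $\langle a-a_0,h\rangle_s$ tend to 0. Also $\|h\|_{-2}\le C\sigma\|g_W\zeta\|_0$, and $\sigma W^{m/2}=t$. For $A$ large, therefore, $a+h\in S_a$ with probability tending to 1.

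Next,

$$\sigma^{-1}T_aH=-g_W-G_a(1-a)g_W.$$

The last term tends to 0 in operator norm, since $G_a(1-a)$ is compact on $L^2$ and $g_W=g_W^*\to0$ strongly. The Bayes risk in the linear problem is thus

$$\operatorname{tr}\Big(H\big(1+\sigma^{-2}H^*T_a^*T_aH\big)^{-1}H^*\Big)=(1+o(1))\,\varepsilon^2Ic_m\int_0^\infty\frac{x^{\alpha-1}g^2}{1+g^2}\,dx. \tag{5.7}$$

Estimators for $S_a$ may be projected onto $S_a$, and $\mathbf E\|h\|_0^4=O(\varepsilon^4)$. So the event $a+h\notin S_a$ contributes $o(\varepsilon^2)$ to their average squared error. Consequently (5.7) is, up to $o(\varepsilon^2)$, a lower bound for $R(T_a,S_a)^2$, and by (5.6) for $R(F,\Theta)^2$.

Let $g^2$ increase to $((x_0/x)^s-1)_+$, where

$$x_0^N=\frac{BN(\alpha+s)}{Ic_ms}. \tag{5.8}$$

Then $B_g$ increases to $B$, and the coefficient of $\varepsilon^2$ in (5.7) tends to $\Psi(B,I)$.

*Step* 3: *Localization.* Split the data as in the proof of Theorem 4.3. Truncating the Fourier series of the first part at $\langle k\rangle\le W$ estimates $u_a$ with error at most $C_\theta t$ in fourth mean. Choose $\tilde a$ in a fine finite net of $\Theta$ such that $u_{\tilde a}$ is nearest to this estimate. By (5.4), $\mathbf E\|\tilde a-a\|_{-2}^4\le C_\theta t^4$.

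To the second part apply a nearly minimax estimator $\hat a$ for $S_{\tilde a}$ with values in $S_{\tilde a}$. The event $a\notin S_{\tilde a}$ has probability at most $C_\theta A^{-4}$, and on it $\|\hat a-a\|_{-2}\le2\|\tilde a-a\|_{-2}$. From (5.5), (5.6), (2.1b), and the Cauchy–Schwarz inequality we obtain

$$R(F,\Theta)^2\le(1+\theta)\sup_{a\in\Theta}R(T_a,S_a)^2+C_\theta A^{-2}\varepsilon^2+o(\varepsilon^2). \tag{5.9}$$

*Step* 4: *Upper bound for the linear problems.* By compactness it suffices to bound $R(T_{a_j},S_{a_j})$ along sequences $\sigma_j\to0$ and $a_j\to a$ in $L^2$. Fix $J$, and let $\Pi_J$ be the projection onto the frequencies $\langle k\rangle\le J$. The sets $S_{a_j}$ shrink to $a$ in $L^2$. Uniformly in $b\in S_{a_j}$, therefore,

$$\|(1-\Pi_J)(b-a_0)\|_s^2\le B_J+o(1),\qquad B_J:=\rho^2-\|\Pi_J(a-a_0)\|_s^2.$$

The functions $\varphi_k:=(\Delta-a_j)(e_k/u_{a_j})$ satisfy $T_{a_j}^*\varphi_k=e_k$ and

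$$\|\varphi_k\|_0^2=\langle k\rangle^4\big(I(a_j)+O(\langle k\rangle^{-1})\big)$$

uniformly in $j$. Subtracting $T_{a_j}a_0$ from the linear data and testing with $\varphi_k$ gives unbiased estimates of the Fourier coefficients of $b-a_0$, with variances $\sigma^2\|\varphi_k\|_0^2$.

Multiply these estimates by 1 for $\langle k\rangle\le J$, and by $(1-(\langle k\rangle/(x_0W))^s)_+$ otherwise, where $x_0>0$. The mean square error is at most

$$\varepsilon^2\Big(B_Jx_0^{-2s}+I(a)\,c_m\int_0^{x_0}x^{\alpha-1}\big(1-(x/x_0)^s\big)^2dx+o(1)\Big).$$

The infimum of the leading coefficient over $x_0$ is $\Psi(B_J,I(a))$; for $B_J>0$ it is attained at (5.8) with $B=B_J$. As $J\to\infty$, $B_J\to B(a)$. Thus $\limsup\varepsilon^{-2}\sup_aR(T_a,S_a)^2$ is at most the right-hand side of (5.3), for every $A$. Let $A\to\infty$ and then $\theta\to0$ in (5.9). □

## Appendix. Proof of Theorem 3.3.

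The examples consist of blocks in which the remainder reveals or conceals a single sign. For $p=\infty$ we read $\Lambda$ as 2 in the construction. The result and Theorem 3.1 then show that $\Lambda_q(L^\infty)=2$.

**The blocks.** Let $E_1,E_2,\dots$ be disjoint subintervals of $(0,1)$. For all $n$ and $M$ there are linearly independent functions $x_1,\dots,x_M$ and a function $y$, all supported in $E_n$, such that

$$\|x_i\|=1,\qquad\|x_i-y\|\le\frac1\Lambda+\frac1n,\qquad\Big\|\sum_i\lambda_ix_i\Big\|\le C_n|\lambda|_2, \tag{A.1}$$

with $C_n$ independent of $M$.

For $p<\infty$, choose a centered variable $V$ with finitely many values and a constant $c$ such that $\|V\|_p=1$ and $\|V-c\|_p\le1/\Lambda+1/n$. Realize independent copies $V_1,V_2,\dots$ on $E_n$ with normalized Lebesgue measure. Put $x_i=|E_n|^{-1/p}V_i$ and $y=|E_n|^{-1/p}c$ on $E_n$. The last bound in (A.1) follows from Hoeffding's inequality.

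For $p=\infty$, divide $E_n$ into intervals indexed by the subsets of $\{1,\dots,M\}$ with one or two elements. Let $x_i$ be the indicator of the intervals whose index contains $i$, and let $y=1/2$ on $E_n$. Then (A.1) holds with $C_n=\sqrt2$, and $\|x_i+x_j\|=2$ for all $i,j$.

Fix $\beta>0$. Draw $i$ and a sign uniformly, and observe $\pm\beta e_i+\xi$, where $e_i$ is the $i$th unit vector of $\mathbb R^M$. We claim that the Bayes risk for estimating $\pm x_i$ tends to 1 as $M\to\infty$. It is at most 1, as the zero estimator shows. For the lower bound we use that, for a fixed sign and $i$ uniform on a set $J$, the $\chi^2$-divergence of the data from pure noise is $(e^{\beta^2}-1)/|J|$.

For $p=\infty$, the laws of the data given either sign therefore merge in total variation. Since $\|\psi-x_i\|+\|\psi+x_j\|\ge2$ for all $\psi,i,j$, the claim follows.

For $p<\infty$, fix a point $\omega\in E_n$. For almost every $\omega$, the frequencies of the values among $V_1(\omega),\dots,V_M(\omega)$ tend to their probabilities. Given the sign and the value $V_i(\omega)$, the data then converge to pure noise in total variation. The scalar Bayes risk for $\pm V_i(\omega)$ thus tends to

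$$\min_{w\in\mathbb R}\tfrac12\big(\mathbf E|V-w|^p+\mathbf E|V+w|^p\big)=1.$$

Fubini's theorem and Fatou's lemma prove the claim.

**The operators.** Put $\beta_n=C_nn^9$. Choose $M=M_n$ such that the above Bayes risk, in $q$th mean, is at least $1-1/n$. Denote the resulting functions by $x_{n,i}$ and $y_n$. For a rapidly decreasing sequence $r_n>0$, let $\sigma_n=r_n^2n^{-5}$ and

$$\Theta:=\Big\{b=\sum_nb_n:\ b_n=r_n\sum_i\lambda_{n,i}x_{n,i},\ |\lambda_n|_1\le1\Big\}.$$

This set is compact, convex, and symmetric. Write $s_n=\sum_i\lambda_{n,i}$. For weights $w_n(b)\in[0,1]$ define a map into $\ell^2$ by

$$G_w(b):=\big(\beta_n\sigma_n\lambda_n,\ n\sigma_nw_n(b)s_n\big)_{n\ge1}.$$

Let $\chi_n(b):=\min(1,n^2\|b_n\|^2/r_n^2)$. The two examples are

$$(T,F)=(G_0,G_\chi)\qquad\text{and}\qquad(T,F)=(G_1,G_{1-\chi}).$$

Extend $G_0$ and $G_1$ to $\mathcal X$ by biorthogonal functionals. The norm of their $n$th block is at most $r_n$ times a constant independent of $r_n$. So both are bounded if $r_n$ decreases fast enough. In both examples

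$$\|F(b)-Tb\|\le\sum_nn^{-2}\|b_n\|^2\le2\|b\|^2.$$

By (A.1),

$$\omega_T(t)\le\sum_n\min\Big(2r_n,\frac t{n^4r_n}\Big).$$

The $n$th term is at most $\sqrt{2t}\,n^{-2}$, and it is $O(t)$ for fixed $n$. Dominated convergence gives $\omega_T(t)=o(\sqrt t)$, and hence $\kappa_a(r)\to0$ at $a=0$.

**The risks.** Let $\sigma=\sigma_n$. For $G_0$ and $G_{1-\chi}$, the second components vanish at the points $\pm r_nx_{n,i}$. By the choice of $M_n$, their risks on $\Theta_0(r_n)$ lie between $(1-1/n)r_n$ and $r_n$.

For $G_\chi$ and $G_1$, the data yield $\hat s=w_ns_n+Z/n$ with $Z$ standard normal. Estimate $b_n$ by $r_n\hat s\,y_n$. By (A.1),

$$\|b_n-r_ns_ny_n\|\le r_n(1/\Lambda+1/n).$$

If $w_n<1$, then $\|b_n\|<r_n/n$. By convexity of the norm, the same bound therefore holds for $\|b_n-r_nw_ns_ny_n\|$. The noise in $\hat s$ adds $O(r_n/n)$, because $\|y_n\|\le3$.

Estimate the earlier blocks by direct inversion and the later ones by 0. The former contribute $\sigma_n$ times a constant that depends only on the first $n-1$ blocks. The latter contribute at most $\sum_{k>n}r_k$. Both contributions are $o(r_n)$ if $r_n$ decreases fast enough. The risks of $G_\chi$ and $G_1$ are thus at most $(1/\Lambda+o(1))r_n$, and Theorem 3.1 gives the matching lower bound.

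Finally, at the points $\pm r_nx_{n,i}$ the statistic $\hat s$ determines the sign with probability tending to 1. Under $G_0$ and $G_{1-\chi}$ the mixtures belonging to the two signs merge in total variation, provided that we also choose $M_n\ge ne^{\beta_n^2}$. Hence the Le Cam distance does not tend to 0. □

## REFERENCES

[1] F. Bauer, T. Hohage, and A. Munk, *Iteratively regularized Gauss–Newton method for nonlinear inverse problems with random noise*, SIAM J. Numer. Anal., 47 (2009), pp. 1827–1846.

[2] N. Bissantz, T. Hohage, and A. Munk, *Consistency and rates of convergence of nonlinear Tikhonov regularization with random noise*, Inverse Problems, 20 (2004).

[3] L. Cavalier and A. B. Tsybakov, *Sharp adaptation for inverse problems with random noise*, Probab. Theory Related Fields, 123 (2002).

[4] D. L. Donoho, *Statistical estimation and optimal recovery*, Ann. Statist., 22 (1994).

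[5] D. L. Donoho, *Nonlinear solution of linear inverse problems by wavelet–vaguelette decomposition*, Appl. Comput. Harmon. Anal., 2 (1995).

[6] S. Efromovich and M. Pinsker, *Sharp-optimal and adaptive estimation for heteroscedastic nonparametric regression*, Statist. Sinica, 6 (1996).

[7] A. El Alaoui and A. Montanari, *An information-theoretic view of stochastic localization*, IEEE Trans. Inform. Theory, 68 (2022).

[8] R. Eldan, *Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation*, Probab. Theory Related Fields, 176 (2020).

[9] C. Franchetti, *The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant*, Boll. Un. Mat. Ital. B (7), 4 (1990).

[10] D. Guo, S. Shamai, and S. Verdú, *Mutual information and minimum mean-square error in Gaussian channels*, IEEE Trans. Inform. Theory, 51 (2005).

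[11] T. Hohage and M. Pricop, *Nonlinear Tikhonov regularization in Hilbert scales for inverse boundary value problems with random noise*, Inverse Probl. Imaging, 2 (2008).

[12] T. Hohage and F. Werner, *Iteratively regularized Newton-type methods for general data misfit functionals and applications to Poisson data*, Numer. Math., 123 (2013).

[13] G. Koers, B. Szabó, and A. van der Vaart, *Linear methods for non-linear inverse problems*, arXiv:2411.19797.

[14] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*, Springer, New York, 1986.

[15] O. V. Lepskiĭ, *On a problem of adaptive estimation in Gaussian white noise*, Theory Probab. Appl., 35 (1990).

[16] A. Nemirovski, *Topics in non-parametric statistics*, in Lecture Notes in Math. 1738, Springer, Berlin, 2000.

[17] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

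[18] M. Neykov, *On the minimax rate of the Gaussian sequence model under bounded convex constraints*, IEEE Trans. Inform. Theory, 69 (2023).

[19] R. Nickl, *Bernstein–von Mises theorems for statistical inverse problems I: Schrödinger equation*, J. Eur. Math. Soc., 22 (2020).

[20] R. Nickl, S. van de Geer, and S. Wang, *Convergence rates for penalized least squares estimators in PDE constrained regression problems*, SIAM/ASA J. Uncertain. Quantif., 8 (2020).

[21] F. O'Sullivan, *Convergence characteristics of methods of regularization estimators for nonlinear operator equations*, SIAM J. Numer. Anal., 27 (1990).

[22] M. S. Pinsker, *Optimal filtering of square-integrable signals in Gaussian noise*, Probl. Inform. Transm., 16 (1980).

[23] A. Rastogi, T. A. Bubba, T. Helin, and L. Ratti, *Statistical inverse learning and $\ell^1$-regularization*, arXiv:2607.07468.

[24] K. Ray and J. Schmidt-Hieber, *Minimax theory for a class of nonlinear statistical inverse problems*, Inverse Problems, 32 (2016).

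[25] H. Strasser, *Mathematical Theory of Statistics*, de Gruyter, Berlin, 1985.

[26] S. Wang, *Global polynomial-time estimation in statistical nonlinear inverse problems via generalized stability*, arXiv:2601.09007.
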